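# A one-fifth power law for the communication complexity of distributed optimization with similar Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus optimization over a network of diameter $\Delta$. The local costs are $m$-strongly convex and $M$-smooth, their Hessians are $L$-Lipschitz, and at each point any two local Hessians are within a factor $K$ of each other. Let $R$ bound the initial distance to the solution and let $\Gamma=LR/m$. We show that, up to factors polylogarithmic in $M/m$ and $\Gamma$, the worst-case number of communication rounds needed for a small relative accuracy $\epsilon$ is
$$\Delta\Big[\min\big\{\sqrt{M/m},\;K,\;K^{3/10}\Gamma^{1/5}\big\}+\sqrt K\ln(1/\epsilon)\Big].$$
The upper bound holds on every connected network. It is attained by a randomized method that sends single vectors along spanning trees and uses only gradients and local minimizations. The lower bound holds on networks with two large groups of nodes far apart, such as paths, rings and square grids. It covers span methods that may invert local Hessians and solve local problems exactly, and deterministic oracle methods in high dimension. In particular, multiplying the optimal number of Newton systems by the optimal cost of solving one does not give the optimal communication cost.

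**Index Terms:** Distributed optimization, inexact Newton, relative similarity, proximal methods, communication complexity.

## I. Introduction

The subject of this paper is the problem
$$\min_{y\in\mathbb R^n}F(y):=\frac1N\sum_{i=1}^Nf_i(y),\tag{1}$$
where the strongly convex cost $f_i$ is known only to node $i$ of a network. Many second order methods for (1) use curvature locally and exchange only vectors. ESOM [2] inverts local Hessians. The INDO method of Jakovetić, Krejić and Krklec Jerinkić [1] replaces the inversions by Jacobi sweeps, controlled by an inexact Newton forcing condition [3]. Both converge linearly when the Hessians are bounded and Lipschitz continuous.

The experiments in [1] suggest that dropping the inverses costs little communication, and that very few inner iterations per outer iteration suffice. This raises two questions. How few rounds can any such method use? How accurately should its inner problems be solved?

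For unrelated costs, local curvature does not improve the worst case, which is proportional to $\sqrt\kappa$ with $\kappa=M/m$ [4], [5]. Curvature helps when the Hessian of one node says something about the others. For additive similarity, $\|\nabla^2f_i-\nabla^2f_j\|\le\delta$, the optimal factor is $\sqrt{\delta/m}$ for both quadratic and general costs [5], [6].

We consider *relative* similarity, $\nabla^2f_i\preceq K\nabla^2f_j$. Like the Newton direction, this condition is invariant under linear changes of variables. It measures how well one local Hessian preconditions another, which is the mechanism behind [7]–[9]. It always holds with $K=\kappa$, so it refines the problem class of [1] without restricting it.

For quadratic costs the optimal factor is $\sqrt K$. For general costs, the following approaches are available.

- Bregman gradient methods have a cost linear in the relative condition number [10], [11]. They cannot be accelerated on general relatively smooth problems [12].
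- The statistically preconditioned method of [8] reaches the square root dependence asymptotically.
- Inexact Newton methods pay about $\sqrt K$ network-wide averages per linear system. The bound of [7] on the number of systems grows at least as $\Gamma^2$, while the optimal count for second order methods is $\Gamma^{2/7}$ [13], [14]. The natural benchmark for this approach is thus $\sqrt K\,\Gamma^{2/7}$.

Recent Newton-type methods for networks include [15], [16]. To the best of our knowledge, the optimal global cost under relative similarity and Lipschitz Hessians was not known.

The main contribution is to determine this cost up to polylogarithmic factors (Theorem V.1). It is governed by
$$T^*=\min\big\{\sqrt\kappa,\;K,\;K^{3/10}\Gamma^{1/5}\big\}.\tag{2}$$
Nonlinearity is therefore essentially free as long as $\Gamma\le K$. Beyond that, it costs a factor $(\Gamma/K)^{1/5}$, until the cost reaches $K$ or $\sqrt\kappa$. The upper bound holds on all connected networks and uses no Hessian inverses. The lower bound holds for the networks and methods defined in Section II, which include INDO and ESOM. It does not cover methods that transmit whole Hessians.

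Our method puts a Bregman proximal term [18], centered at the last iterate, into an accelerated Euclidean proximal iteration [17]. The term acts as friction, in the spirit of Hessian-driven damping [19]. We fix the outer parameters and sum the variable inner costs by Hölder's inequality, an idea from [20]. The inner solver is the accelerated Bregman scheme of [21], [22]. The lower bound starts from the alternating chains of [4], [5]. Its new ingredient is a convex function that dominates the curvature of a nonlinear chain, is small near the solution, and reveals no new coordinate.

Section II describes the model. Section III presents the outer iteration, and Section IV its distributed implementation and cost. Section V contains the lower bound and the main theorem, and Section VI concludes. The construction behind the lower bound is verified in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and higher derivatives, and $B(c,r)$ for a closed ball. The letter $C$ denotes absolute constants that may change between occurrences. The solution of (1) is $y^*$, and $F^*=F(y^*)$.

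**A1.** The network is a fixed, connected, undirected graph with $N\ge2$ nodes and diameter $\Delta$.

**A2.** Each $f_i$ is twice continuously differentiable, and $mI\preceq\nabla^2f_i(y)\preceq MI$ for all $y$, with $m>0$.

**A3.** $\|\nabla^2f_i(y)-\nabla^2f_i(z)\|\le L\|y-z\|$ for all $i,y,z$, with $L>0$.

**A4.** $\nabla^2f_i(y)\preceq K\nabla^2f_j(y)$ for all $i,j,y$.

Throughout, $2\le K\le\kappa=M/m$, $\|y^*\|\le R$ and $\Gamma=LR/m$. The graph and these constants are known to the nodes. For $\epsilon\in(0,1/2]$, a point $y$ is an *$\epsilon$-solution* if $F(y)-F^*\le\epsilon mR^2$.

A network is *$\theta$-spread* if it has two disjoint node sets $\mathcal N_1,\mathcal N_2$ of equal size at least $\theta N$, at distance $\Delta_0\ge\theta\Delta$. Paths, rings, square grids, stars and complete graphs are $\theta$-spread with an absolute $\theta>0$.

Our class of methods follows [5]. In a **span method**, each node holds a set of vectors, initially $\{0\}$. In a round it sends any of them to its neighbors. Between rounds, node $i$ may repeatedly use vectors $y,z$ that it holds to form:

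1. linear combinations, and $\nabla f_i(y)$;
2. $Dz$, $(\nabla^2f_i(y)+D)z$ and, when defined, $(\nabla^2f_i(y)+D)^{-1}z$, for any diagonal matrix $D$;
3. the minimizer of $f_i(x)+\frac\beta2\|x\|^2-z^Tx$, with $\beta\ge0$, over $\mathbb R^n$ or over an intersection of balls centered at vectors that it holds.

All choices may be adaptive and random, and the number of local operations is unrestricted. Each node outputs one of its vectors. INDO and ESOM started at zero are span methods, whatever their inner stopping rules.

Let $\mathcal C(\epsilon)$ be the least number of rounds in which some span method, on every instance in every dimension, gives all nodes an $\epsilon$-solution with probability at least $1/2$.

The lower bound also covers **deterministic oracle methods**. Their queries, messages and outputs are arbitrary, but they access the costs through at most $P$ oracle calls in total. A call at node $i$ with input $(y,z,\beta)$ returns $f_i(y)$, $\nabla f_i(y)$, $\nabla^2f_i(y)z$, $(\nabla^2f_i(y)+\beta I)^{-1}z$ and the unconstrained minimizer in item 3.

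For a differentiable convex $h$, let $D_h(z,y)=h(z)-h(y)-\nabla h(y)^T(z-y)$. We use two standard facts [18]. The first is the identity
$$(\nabla h(x)-\nabla h(y))^T(x-z)=D_h(z,x)+D_h(x,y)-D_h(z,y).\tag{3}$$
The second restates the optimality condition. If $x$ minimizes a differentiable convex $\varphi$ over a convex set $Y$, then
$$\varphi(x)+D_\varphi(y,x)\le\varphi(y),\qquad y\in Y.\tag{4}$$

Progress will be measured by
$$S(y):=\nabla F(y)^T(y-y^*)=F(y)-F^*+D_F(y^*,y).\tag{5}$$
By A2, $m\|y-y^*\|^2\le S(y)\le M\|y-y^*\|^2$.

## III. Damped Inexact Proximal Method

The method, which we call DIP, works in $X=B(0,R)$ and runs in epochs $s=0,1,\dots$. Epoch $s$ uses
$$\delta_s=2^{-s}MR^2,\quad R_s^2=\min\{R^2,\delta_s/m\},\quad\mu=\delta_s/R_s^2,\quad\Gamma_s=LR_s/\mu,$$
$$u=\big\lceil(\Gamma_s/K)^{2/5}\big\rceil,\qquad\lambda=\mu u(u+1),\qquad\eta=\frac1{200\kappa u}.$$
Note that $\mu\ge m$ and $\Gamma_s\le\Gamma$. The input of epoch $0$ is the origin, and each later epoch starts from the output of the previous one.

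**DIP method, epoch $s$**

**Input:** $x^0\in X$. Set $z^0=x^0$. Draw a node $j$ uniformly at random, call it the leader, and set $h=f_j$. For $k=0,\dots,12u-1$, perform S1–S3.

**S1.** Set $c^k=(ux^k+z^k)/(u+1)$ and
$$\psi_k(y)=uD_h(y,x^k)+\frac\lambda2\|y-c^k\|^2.$$

**S2.** Let $\hat x^k$ be the minimizer of $F+\psi_k$ over $X$, and let $r_k=\|\hat x^k-c^k\|$. Find $x^{k+1}\in X$ with
$$\|x^{k+1}-\hat x^k\|\le\eta r_k.\tag{6}$$

**S3.** Set $z^{k+1}=x^{k+1}+u(x^{k+1}-x^k)$.

**Output:** one of $x^1,\dots,x^{12u}$, drawn uniformly at random.

Section IV shows how to meet the forcing condition (6). The two terms of $\psi_k$ have different centers and different roles. The Euclidean term keeps $r_k$ small, so the Hessian varies little during an inner solve. The Bregman term reduces the relative condition number of the inner problem from $K$ to about $K/u$.

Define the Lyapunov function
$$V(x,z)=F(x)-F^*+D_h(y^*,x)+\frac\mu2\|z-y^*\|^2,\qquad V_k=V(x^k,z^k).$$

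**Lemma III.1.** *Let A2 hold, and put $\hat x=\hat x^k$ and $\hat z=\hat x+u(\hat x-x^k)$. Then*
$$V(\hat x,\hat z)+\frac{S(\hat x)}u+\frac\mu2(u+1)^2r_k^2\le V_k.\tag{7}$$

*Proof.* We have $\hat z-z^k=(u+1)(\hat x-c^k)$. The gradient of $F+\psi_k$ at $\hat x$ is therefore
$$G=\nabla F(\hat x)+u\big(\nabla h(\hat x)-\nabla h(x^k)\big)+\mu u(\hat z-z^k).$$
Since $y^*,x^k\in X$ and $\hat z-y^*=(\hat x-y^*)+u(\hat x-x^k)$, optimality gives $G^T(\hat z-y^*)\le0$.

We bound the three parts of this product. Convexity of $F$ gives
$$\nabla F(\hat x)^T(\hat z-y^*)\ge S(\hat x)+u\big(F(\hat x)-F(x^k)\big).$$
Monotonicity of $\nabla h$ and (3) give
$$\big(\nabla h(\hat x)-\nabla h(x^k)\big)^T(\hat z-y^*)\ge D_h(y^*,\hat x)-D_h(y^*,x^k).$$
Finally,
$$2(\hat z-z^k)^T(\hat z-y^*)=\|\hat z-y^*\|^2-\|z^k-y^*\|^2+(u+1)^2r_k^2.$$
Combining these relations and dividing by $u$ yields (7). $\Box$

**Lemma III.2.** *Let A2 hold. Then*
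$$\sum_{k=0}^{12u-1}\Big(\frac{S(x^{k+1})}u+\frac\mu2(u+1)^2r_k^2\Big)\le2V_0.\tag{8}$$

*Proof.* Put $d=\sqrt{2V_k/m}$. By (7), $\|\hat x-y^*\|\le d$ and $r_k\le d/2$. The segment from $\hat x$ to $x^{k+1}$ thus has length at most $\eta d/2$ and lies in $B(y^*,3d/2)$.

The gradients of $S$ and of $F+D_h(y^*,\cdot)$ at $y$ are $\nabla F(y)+\nabla^2F(y)(y-y^*)$ and $\nabla F(y)+\nabla^2h(y)(y-y^*)$. Both have norm at most $2M\|y-y^*\|$. Along the segment, each function therefore changes by at most $\frac32M\eta d^2=3\kappa\eta V_k$.

By (6) and (7), $\sqrt{\mu/2}\,\|z^{k+1}-\hat z\|\le\eta\sqrt{V_k}$ and $\sqrt{\mu/2}\,\|\hat z-y^*\|\le\sqrt{V_k}$. So the last term of $V$ changes by at most $3\eta V_k$. It follows that
$$V_{k+1}+\frac{S(x^{k+1})}u+\frac\mu2(u+1)^2r_k^2\le(1+9\kappa\eta)V_k.$$
Divide by $(1+9\kappa\eta)^{k+1}$, sum over $k$, and use $(1+9\kappa\eta)^{12u}\le e^{0.54}<2$. $\Box$

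**Theorem III.1.** *Let A2 hold. For every $s$, the input of epoch $s$ satisfies $\mathbb E\,S(x^0)\le\delta_s$, and in that epoch*
$$\mathbb E\sum_kr_k^2\le12R_s^2/u^2.\tag{9}$$

*Proof.* For $s=0$ we have $S(0)\le MR^2$. Suppose that $\mathbb E\,S(x^0)\le\delta_s$. Then
$$\mathbb E\|x^0-y^*\|^2\le\min\{4R^2,\delta_s/m\}\le4R_s^2.$$
The leader is independent of $x^0$, and the average of the $D_{f_j}$ is $D_F$. By (5),
$$\mathbb E\,V_0=\mathbb E\,S(x^0)+\frac\mu2\mathbb E\|x^0-y^*\|^2\le3\delta_s.$$
Now (8) gives (9). It also shows that the expected value of $S$ at the output is at most $6u\delta_s/(12u)=\delta_{s+1}$. $\Box$

## IV. Distributed Computation of the Inexact Step

Fix $k$, and write $\psi=\psi_k$ and $\hat x=\hat x^k$. In this section we assume $\Gamma\le K^{7/2}$, so that $u\le2K$. Since $uM/\lambda\le\kappa/2$, we have
$$\lambda I\preceq\nabla^2\psi\preceq\kappa\lambda I.\tag{10}$$
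Let $\bar c$ be the projection of $c^k$ onto $X$. Then $\|\bar c-\hat x\|\le r_k$. The leader carries out S2 as follows.

**Algorithm DIP-inner.** Start with $q=2K/u\ge1$.

**S2.1.** Set $r=q\lambda/(2L)$, $Y=X\cap B(\bar c,r)$, $a^0=b^0=\bar c$ and $\ell_q=1+\lceil2\sqrt q\ln(4q\kappa/\eta^2)\rceil$.

**S2.2.** For $\ell=0,\dots,\ell_q-1$, with $\tau=1$ if $\ell=0$ and $\tau=1/(2\sqrt q)$ otherwise, compute
$$\begin{aligned}p^\ell&=(1-\tau)a^\ell+\tau b^\ell,\\ b^{\ell+1}&=\arg\min_{y\in Y}\big\{\nabla F(p^\ell)^Ty+\psi(y)+q\tau D_\psi(y,b^\ell)\big\},\\ a^{\ell+1}&=(1-\tau)a^\ell+\tau b^{\ell+1}.\end{aligned}\tag{11}$$

**S2.3.** If $\|a^{\ell_q}-\bar c\|\le r/2$, return $x^{k+1}=a^{\ell_q}$. Otherwise double $q$ and go to S2.1.

To obtain $\nabla F(p^\ell)$, the leader broadcasts $p^\ell$ along a shortest-path tree, and the local gradients are summed on the way back. This takes at most $2\Delta$ rounds, with one vector per message. The minimization in (11) is a local operation of type 3. Hence DIP is a span method.

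**Proposition IV.1.** *Let A2–A4 hold, and let $y_Y$ minimize $F+\psi$ over $Y$. Then*
$$\|a^{\ell_q}-y_Y\|\le\frac\eta2\|\bar c-y_Y\|.$$

*Proof.* For any two points $y,y'\in Y$, A3 and A4 give
$$\nabla^2F(y)\preceq\nabla^2F(y')+2LrI\preceq K\nabla^2h(y')+q\lambda I\preceq q\nabla^2\psi(y').\tag{12}$$
Applying A3 before A4 keeps the factor $K$ away from $Lr$. Since $a^{\ell+1}-p^\ell=\tau(b^{\ell+1}-b^\ell)$, Taylor's formula with integral remainder yields
$$D_F(a^{\ell+1},p^\ell)\le q\tau^2D_\psi(b^{\ell+1},b^\ell).$$

Let $\Phi=F+\psi$, and let $\bar\Phi\le\Phi$ be obtained by linearizing $F$ at $p^\ell$. By convexity of $\bar\Phi$,
$$\Phi(a^{\ell+1})\le(1-\tau)\Phi(a^\ell)+\tau\big[\bar\Phi(b^{\ell+1})+q\tau D_\psi(b^{\ell+1},b^\ell)\big].$$
Put $e_\ell=\Phi(a^\ell)-\Phi(y_Y)$ and $d_\ell=D_\psi(y_Y,b^\ell)$. By (4), the bracket is at most $\Phi(y_Y)+q\tau d_\ell-(1+q\tau)d_{\ell+1}$. Thus
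$$e_{\ell+1}+(\tau+q\tau^2)d_{\ell+1}\le(1-\tau)e_\ell+q\tau^2d_\ell.$$

For $\ell=0$ this gives $e_1+d_1\le qd_0$. For $\ell\ge1$ we have $\tau\le1/2$ and $q\tau^2=\frac14\le(1-\tau)(\tau+\frac14)$. So $e_\ell+(\tau+\frac14)d_\ell$ contracts by the factor $1-\tau$ at each of these steps.

By (10), $e_\ell\ge\frac\lambda2\|a^\ell-y_Y\|^2$ and $d_0\le\frac{\kappa\lambda}2\|\bar c-y_Y\|^2$. Therefore
$$\|a^\ell-y_Y\|^2\le q\kappa\,e^{-(\ell-1)/(2\sqrt q)}\|\bar c-y_Y\|^2,$$
and the choice of $\ell_q$ completes the proof. $\Box$

**Proposition IV.2.** *Let A2–A4 hold and $\Gamma\le K^{7/2}$. DIP-inner returns a point satisfying (6), and the number of steps (11) that it takes is at most*
$$C\ln\kappa\,\big(\sqrt{K/u}+\sqrt{Lr_k/\lambda}\big).$$

*Proof.* We use only the weaker estimate $\|a^{\ell_q}-y_Y\|\le\eta\|\bar c-y_Y\|$.

If the test in S2.3 succeeds, then $\|y_Y-\bar c\|\le r/2+\eta r<r$. The constraint $B(\bar c,r)$ is then inactive, so $y_Y=\hat x$ and (6) holds.

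If $r\ge4r_k$, then $\hat x\in Y$ and $\|a^{\ell_q}-\bar c\|\le(1+\eta)r_k\le r/2$, so the test succeeds. It also succeeds if $r\ge4R$. The last value of $q$ is therefore at most
$$\max\big\{2K/u,\;16L\min\{r_k,R\}/\lambda\big\}.$$
In particular, $q\le\max\{2K,8\Gamma\}$, and so $\ell_q\le C\sqrt q\ln\kappa$. Summing over the doublings proves the bound. $\Box$

**Theorem IV.1.** *Let A1–A4 hold and $\Gamma\le K^{7/2}$. After $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs, the output $y$ of DIP satisfies $\mathbb E\,F(y)-F^*\le\epsilon mR^2$. The expected number of rounds is at most*
$$C\Delta\ln\kappa\,\big[K^{3/10}\Gamma^{1/5}+\sqrt K\ln(\kappa/\epsilon)\big].$$

*Proof.* The accuracy follows from Theorem III.1 and (5). By Hölder's inequality, Jensen's inequality and (9),
$$\mathbb E\sum_k\sqrt{r_k}\le(12u)^{3/4}\Big(\mathbb E\sum_kr_k^2\Big)^{1/4}\le12u^{1/4}R_s^{1/2}.$$
Since $\lambda\ge\mu u^2$, Proposition IV.2 bounds the expected number of steps (11) in epoch $s$ by
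$$C\ln\kappa\,\big(\sqrt{Ku}+\sqrt{\Gamma_s}\,u^{-3/4}\big)\le C\ln\kappa\,\big(\sqrt K+K^{3/10}\Gamma_s^{1/5}\big).\tag{13}$$
Moreover, $\Gamma_s=\Gamma\min\{2^s/\kappa,\sqrt{\kappa/2^s}\}$, so $\sum_s\Gamma_s^{1/5}\le C\Gamma^{1/5}$. Each step, each change of leader and the final broadcast take at most $2\Delta$ rounds. $\Box$

*Remark 1.* The minimizations in (11) can be replaced by finitely many local gradient steps. By (10), the map $(a^\ell,b^\ell)\mapsto(a^{\ell+1},b^{\ell+1})$ is $\kappa$-Lipschitz in the norm $\max\{\|a\|,\|b\|\}$, and it fixes $(y_Y,y_Y)$. Suppose that each $b^{\ell+1}$ is replaced by a point of $Y$ within $\zeta\|b^{\ell+1}-b^\ell\|$ of it, where $\zeta\le1$. By induction, $a^\ell$ changes by at most $\zeta(3\kappa)^\ell\|\bar c-y_Y\|$. With $\zeta=\frac\eta2(3\kappa)^{-\ell_q}$, Proposition IV.2 remains valid. Projected gradient descent started at $b^\ell$ reaches this accuracy in $O(\kappa\ln(1/\zeta))$ steps, without communication.

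*Remark 2.* The proofs use only that $\nabla^2F\preceq K\nabla^2h$, $\nabla^2h\preceq MI$ and $\mathbb E\,D_h\le D_F$. Theorem IV.1 thus also holds in the setting of [8], where one node has a fixed $h$ with $\nabla^2h\preceq\nabla^2F\preceq K\nabla^2h$. Only $F$ then needs to satisfy A2 and A3.

## V. Performance Analysis: Lower Bounds and Comparison

### A. Chain instances

Fix a $\theta$-spread network, and let $\vartheta=|\mathcal N_1|/N\ge\theta$. Number the coordinates $0,\dots,n-1$, and put
$$E_p=\{y:\ y_p=\dots=y_{n-1}=0\}.$$
We say that the nodes of $\mathcal N_1$ *own* the odd indices $p\ge1$ and those of $\mathcal N_2$ own the even ones. Other nodes own no index. An instance is a *chain* if $\nabla f_i(E_p)\subseteq E_p$ whenever $1\le p\le n-1$ and node $i$ does not own $p$.

**Lemma V.1.** *Suppose that a chain satisfies A2–A4 and has no $\epsilon$-solution in $E_k$, where $6\le k\le n-1$. A span method that uses fewer than $\Delta_0k/4$ rounds outputs no $\epsilon$-solution on it. The same holds for any deterministic oracle method, on some instance with the same constants in any dimension $n'\ge n+2P+N$.*

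*Proof.* First suppose that $\nabla f_i(E_p)\subseteq E_p$. Differentiating shows that $\nabla^2f_i(y)$ preserves $E_p$ for $y\in E_p$. Hence operations of types 1 and 2 preserve $E_p$. If $\Pi$ is the orthogonal projection onto $E_p$, convexity gives $f_i(y)\ge f_i(\Pi y)$. Also, $\Pi$ maps each ball centered in $E_p$ into itself. So operations of type 3 preserve $E_p$ as well.

Call the local computation after $j$ rounds *phase $j$*, and group the phases into windows of length $\Delta_0$. There are fewer than $k/4+1$ windows. In a window starting at phase $j_0$, call phase $j$ of node $i$ *early* if $\operatorname{dist}(i,\mathcal N_2)>j-j_0$, and *late* otherwise.

An early computation does not depend on any late computation of the same window. We may therefore execute all early computations first and then all late ones, each in time order. No node of $\mathcal N_2$ computes early, and no node of $\mathcal N_1$ computes late.

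Along this order, maintain an index $p$, initially $1$, and increase it by one whenever an owner of $p$ is about to compute. All vectors formed so far then lie in $E_p$. The index increases at most twice per window, so it stays below $k/2+3\le k$. This proves the first claim.

For the second we use a resisting oracle, as in [23]. Let
$$\tilde f_i(x)=f_i(U^Tx)+\frac m2\|x-UU^Tx\|^2,$$
where $U\in\mathbb R^{n'\times n}$ has orthonormal columns. These costs have the same constants. Fix column $0$ at the start, fix column $p$ when the index increases from $p$, and fix the remaining columns at the end. Choose each column orthogonal to the earlier columns and to all query vectors and outputs so far. The dimension $n'$ permits this.

Every query vector $x$ then has $U^Tx\in E_p$ for the current $p$. By the first paragraph, each answer depends only on columns already fixed, so the answers are consistent with the final $U$. Every output $x$ has $U^Tx\in E_k$, and its objective gap is at least $F(U^Tx)-F^*$. $\Box$

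### B. A nonlinear chain

Our instance consists of $u$ stages with $t$ links each. The next lemma, proved in the Appendix, describes one stage. The functions $g_1,g_2$ carry the odd and the even links. Every node receives a small multiple of $H$, which enforces A4.

**Lemma V.2.** *There is an absolute constant $C_0$ with the following property. For every even $t\ge2$ there are smooth, convex, nonnegative functions $g_1,g_2,H$ of $\xi=(\xi_0,\dots,\xi_t)$, vanishing at the origin, such that:*

*(i) their second and third derivatives have norm at most $C_0$;*

*(ii) $\nabla^2g_1+\nabla^2g_2\preceq\nabla^2H$;*

*(iii) if $1\le l\le t$ and $\xi_l=\dots=\xi_t=0$, then the partial derivatives with respect to $\xi_l,\dots,\xi_t$ vanish for $H$, and also for $g_\alpha$ when $l\not\equiv\alpha\pmod2$;*

*(iv) $t^2(g_1+g_2)(\xi)\ge(\xi_0-\xi_t-2)/10$;*

*(v) for $A\ge2$, at $\xi^A=(A,A/\sqrt t,\dots,A/\sqrt t,A)$ we have $g_1=g_2=0$ and $H\le C_0A\ln A$.*

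**Proposition V.1.** *There is $C_\theta\ge1$, depending only on $\theta$, such that the following holds. If an integer $u\ge1$ and an even $t\ge2$ satisfy*
$$K\ge C_\theta ut^2\ln(2u),\qquad\kappa\ge C_\theta u^2t^2,\qquad\Gamma\ge C_\theta u^{7/2}t^2,\tag{14}$$
*then there is a chain in dimension $ut+1$ that satisfies A2–A4 and $\|y^*\|\le R$, and has $F(y)-F^*\ge mR^2/108$ on $E_{ut}$.*

*Proof.* Put $y^{[j]}=(y_{(j-1)t},\dots,y_{jt})$, $\gamma=\vartheta/10$ and $m_0=\gamma/(54u^2)$. Let $\alpha(i)=\alpha$ for $i\in\mathcal N_\alpha$. For the other nodes let $\alpha(i)=0$, with $g_0=0$. Define
$$f_i(y)=t^2\sum_{j=1}^u\Big(g_{\alpha(i)}+\frac H{K-1}\Big)(y^{[j]})+\frac{m_0}2\|y\|^2-\gamma y_0.\tag{15}$$

*Assumptions.* The stages with odd $j$ use disjoint coordinates, and so do those with even $j$. By (i), A2 and A3 hold with constants $m_0$, $M_0=Ct^2$ and $L_0=Ct^2$. Let $f_\circ$ be (15) without the terms $g_{\alpha(i)}$. By (ii),
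$$\nabla^2f_\circ\preceq\nabla^2f_i\preceq K\nabla^2f_\circ$$
for all $i$, which implies A4.

*Chain property.* Let $y\in E_p$ with $(j-1)t<p\le jt$. Earlier stages involve no coordinate with index at least $p$. Later stages are evaluated at their minimizer $0$, so their gradients vanish. Since $t$ is even, (iii) applies to stage $j$ at every node that does not own $p$.

*Objective gap.* Apply (iv) to the first $j$ stages and discard the other nonnegative stage terms. This gives
$$F(y)\ge\frac{m_0}2\|y\|^2-\gamma y_{jt}-2\gamma u,\qquad j=0,\dots,u.\tag{16}$$
Taking $j=u$ shows that $F\ge-2\gamma u$ on $E_{ut}$.

Now let $\bar y$ have $\bar y^{[j]}=\xi^A$ for all $j$, with $A=6u$. Then $\|\bar y\|^2\le3uA^2$. By (v) and the first condition in (14), for $C_\theta$ large enough,
$$F^*\le F(\bar y)\le\frac{6C_0t^2u^2\ln(6u)}{K-1}+\gamma u-6\gamma u\le-4\gamma u.$$
The gap on $E_{ut}$ is thus at least $2\gamma u$.

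*Radius.* Some $j$ has $y^*_{jt}\le\|y^*\|/\sqrt u$. By (16) and $F^*\le-4\gamma u$, we get $\frac{m_0}2\|y^*\|^2\le\gamma\|y^*\|/\sqrt u$. Hence
$$\|y^*\|\le R_0:=108u^{3/2},\qquad2\gamma u=m_0R_0^2/108.$$

*Scaling.* For $C_\theta$ large enough, (14) gives $M_0/m_0\le\kappa$ and $L_0R_0/m_0\le\Gamma$. The costs $\frac{mR^2}{m_0R_0^2}f_i(R_0y/R)$ then have all the stated properties. $\Box$

### C. The communication complexity

**Theorem V.1.** *Consider the instances satisfying A1–A4 and $\|y^*\|\le R$, with $2\le K\le\kappa$, and let $T^*$ be given by (2).*

*(a) On every connected network and for every $\epsilon\in(0,1/2]$,*
$$\mathcal C(\epsilon)\le C\Delta\ln\big(\kappa(2+\Gamma)\big)\Big[T^*+\sqrt K\ln\frac\kappa\epsilon\Big].$$
*This is attained with one vector per message and with operations of types 1 and 3 only.*

*(b) There are $c_\theta,\epsilon_\theta>0$, depending only on $\theta$, such that on every $\theta$-spread network and for $\epsilon\le\epsilon_\theta$,*
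$$\mathcal C(\epsilon)\ge c_\theta\Delta\Big[\frac{T^*}{\ln(2K)}+\sqrt K\ln\frac1\epsilon\Big].$$
*For every $P$, the same lower bound holds for deterministic oracle methods in all sufficiently large dimensions.*

*Proof.* (a) If $T^*=K^{3/10}\Gamma^{1/5}$, then $\Gamma\le K^{7/2}$. Apply Theorem IV.1 with accuracy $\epsilon/6$, and stop at six times its bound on the expected number of rounds. By Markov's inequality, the failure probability is at most $1/3$.

Otherwise, we first find $y'$ with $\|y'-y^*\|\le R'=R/(1+\Gamma)$, with probability at least $5/6$. We then run DIP as above from $y'$ on $B(y',R')$, where $LR'/m\le1$. It remains to find $y'$ with $CT^*\ln(\kappa(2+\Gamma))$ evaluations of $\nabla F$.

If $T^*=\sqrt\kappa$, use Nesterov's method, whose gap after $k$ steps is at most $MR^2(1-\kappa^{-1/2})^k$ [24]. If $T^*=K$, draw a leader with cost $h$ uniformly at random and take the Bregman gradient steps of [10], [11]:
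$$x^{k+1}=\arg\min_y\big\{\nabla F(x^k)^Ty+KD_h(y,x^k)\big\}.$$
From $D_F\le KD_h$ and (4),
$$F^*\le F(x^{k+1})\le F^*-D_F(y^*,x^k)+KD_h(y^*,x^k)-KD_h(y^*,x^{k+1}).$$
Summing and averaging over the leader gives $\mathbb E\sum_kD_F(y^*,x^k)\le K\,\mathbb E\,D_F(y^*,x^0)$. A uniformly chosen iterate with $0\le k<\lceil2K\rceil$ therefore halves $\mathbb E\,D_F(y^*,\cdot)$. Restart from that iterate with a new leader. By A2 and Markov's inequality, $C\ln(\kappa(2+\Gamma))$ restarts produce $y'$.

(b) The second term comes from the quadratic chain of [4], [5], which we include for completeness. In dimension $2k$, take
$$f_i(y)=\frac m2\|y\|^2-\gamma y_0+\frac{(K-1)m}4\sum_{p\text{ owned by }i}(y_{p-1}-y_p)^2,$$
with $\gamma>0$ chosen so that $\|y^*\|=R$. This is a chain with Hessians between $mI$ and $KmI$, so A2–A4 hold.

The optimality equations show that $y^*_p$ is proportional to $\cosh(\beta(2k-\frac12-p))$, where $\beta>0$ solves $\vartheta(K-1)(\cosh\beta-1)=1$. Thus $\beta\le2/\sqrt{\theta K}$ and $e^{-\beta k}y^*_p\le y^*_{p+k}\le y^*_p$ for $p<k$. On $E_k$,
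$$F(y)-F^*\ge\frac m2\sum_{p\ge k}(y_p^*)^2\ge\frac14e^{-2\beta k}mR^2.$$
Take $k=\lfloor\sqrt{\theta K}\ln(1/\epsilon)/8\rfloor$. For $\epsilon_\theta$ small enough, $k\ge6$ and the gap is at least $\frac14\sqrt\epsilon\,mR^2>\epsilon mR^2$. Lemma V.1 gives a lower bound of order $\Delta\sqrt K\ln(1/\epsilon)$.

For the first term, assume also $\epsilon_\theta<1/108$, and put
$$K'=\frac K{\ln(2K)},\quad T=\min\{\sqrt\kappa,K',K'^{3/10}\Gamma^{1/5}\},\quad\bar u=\frac{T^2}{K'},\quad\bar t=\frac{K'}T.$$
Then $T\ge T^*/\ln(2K)$, $\bar t\ge1$ and $\bar u\le K$. Moreover,
$$\bar u\bar t^2=K',\qquad\bar u^2\bar t^2=T^2\le\kappa,\qquad\bar u^{7/2}\bar t^2=T^5/K'^{3/2}\le\Gamma.$$

Let $c_1=1/(16C_\theta)$. If $c_1\bar u<3$, then $T\le\sqrt{3K/c_1}$, and the quadratic bound already covers the first term. Otherwise $u=\lfloor c_1\bar u\rfloor$ and $t=2\lceil\bar t\rceil\le4\bar t$ satisfy (14), and $ut\ge\max\{6,c_1T\}$. By Proposition V.1 and Lemma V.1, at least $\theta\Delta c_1T/4$ rounds are needed.

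The larger of the two lower bounds is at least their average, which proves (b). $\Box$

### D. Comparison with nested Newton iterations

Take $\kappa\ge K^2$ and a fixed small accuracy, and ignore logarithms. On spread networks, Theorem V.1 gives three regimes.

| Nonlinearity | Rounds divided by $\Delta$ |
|---|---|
| $\Gamma\le K$ | $\sqrt K$ |
| $K\le\Gamma\le K^{7/2}$ | $\sqrt K\,(\Gamma/K)^{1/5}$ |
| $\Gamma\ge K^{7/2}$ | $K$ |

At $\Gamma=K$, the benchmark $\sqrt K\,\Gamma^{2/7}$ equals $K^{11/14}$, while the optimal cost is $K^{1/2}$. At $\Gamma=K^{7/4}$, the benchmark has lost all advantage over Bregman gradient steps, while the optimal cost is $K^{13/20}$.

The bound (13) also answers the question of how accurately to solve the inner problems. In the middle regime, the most expensive epochs take about $u=(\Gamma/K)^{2/5}$ outer steps, with about $\sqrt{K/u}$ inner steps each. This is fewer than the $\sqrt K$ steps needed, in the worst case, to solve an undamped Newton system to constant relative accuracy. The hard instance has the same proportions, with $u$ stages of length about $\sqrt{K/u}$.

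## VI. Conclusions

We determined, up to polylogarithmic factors, the communication complexity of span methods on spread networks, for smooth strongly convex costs with Lipschitz and relatively similar Hessians. A one-fifth power law connects the accelerated cost $\sqrt K$ to the unaccelerated cost $K$, unless $\sqrt\kappa$ is reached first. The upper bound needs no Hessian inverses, and the lower bound holds even when they are free.

We did not optimize the local work or the logarithmic factors. The upper bound uses exact aggregation along trees, and a version based only on gossip steps is not analyzed here. The lower bound remains open for randomized methods outside the span class.

## Appendix

**Proof of Lemma V.2.** Write $\xi=(a,z,b)$, with $a=\xi_0$, $b=\xi_t$ and $z\in\mathbb R^{t-1}$. For a vector or scalar $x$, put $\langle x\rangle=\sqrt{1+\|x\|^2}$. For $k\le3$, the $k$th derivative of $\langle x\rangle$ has norm at most $C\langle x\rangle^{1-k}$, in every dimension. Also, $0\preceq\nabla^2\langle x\rangle\preceq I/\langle x\rangle$. All constants below are independent of $t$.

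Fix a smooth convex $\phi:\mathbb R\to\mathbb R$ with $\phi(r)=0$ for $r\le1/4$ and $\phi(r)=r-1/2$ for $r\ge3/4$. Then $0\le\phi'\le1$ and $\phi(r)\ge\max\{0,r-1/2\}$.

*The functions $g_1,g_2$.* Let $\tilde\xi=(a/\sqrt t,z,b/\sqrt t)$ and $v_l=\tilde\xi_{l-1}-\tilde\xi_l$ for $1\le l\le t$. Let $v^\alpha$ collect the $v_l$ with $l\equiv\alpha\pmod2$. The linear maps $\xi\mapsto v^\alpha$ have norm at most $2$. Define
$$\sigma=2+a-\langle b\rangle,\qquad\pi=\langle z\rangle-a-1,\qquad\rho=\phi(\pi),$$
$$w^\alpha=(\sigma,\rho,v^\alpha),\qquad\nu(w)=\phi(\|w\|),\qquad g_\alpha=\nu(w^\alpha)+\tfrac12-\sigma.$$

As a function of $(\sigma,\rho,v^\alpha)$, the last expression is convex, nonincreasing in $\sigma$, and nondecreasing in $\rho\ge0$. As functions of $\xi$, $\sigma$ is concave, $\rho$ is convex and nonnegative, and $v^\alpha$ is linear. Hence $g_\alpha$ is convex. Furthermore,
$$g_\alpha\ge\sqrt{\sigma^2+\|v^\alpha\|^2}-\sigma\ge0.\tag{17}$$

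At $\xi^A$, for any $A\ge0$, we have $v^\alpha=0$, $\rho=0$ and $\sigma\ge1$. So $g_\alpha(\xi^A)=0$, and in particular $g_\alpha(0)=0$. The derivatives of $\nu$ and $w^\alpha$ of orders one to three are bounded by $C$, so the same holds for $g_\alpha$. It follows that $g_\alpha\le C\langle\xi\rangle$.

*The function $H$.* Put $g=g_1+g_2$, $\omega(x)=\langle x\rangle\ln\langle x\rangle$ and $\chi(\xi)=\phi'(6|b|/\langle\xi\rangle)$. Define
$$H=C_1\big(\omega(a)+\omega(z)+\omega(b)\big)+\chi g,$$
with an absolute constant $C_1$ chosen below. Clearly $H\ge0$ and $H(0)=0$.

The function $\chi$ is smooth, takes values in $[0,1]$, and vanishes in a neighborhood of $\{b=0\}$. For $k\le3$, its $k$th derivative has norm at most $C\langle\xi\rangle^{-k}$. Direct differentiation gives
$$\nabla^2\omega(x)=\frac I{\langle x\rangle}+\ln\langle x\rangle\,\nabla^2\langle x\rangle\succeq\frac I{\langle x\rangle}.\tag{18}$$

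*Properties (i) and (v).* By (18), the second and third derivatives of $\omega$ are bounded. The product rule and the bounds above give the same for $\chi g$, which proves (i). At $\xi^A$ we have $g=0$ and $\|z\|\le A$. So $H\le3C_1\omega(A)$, which proves (v).

*Property (ii).* Let
$$\Lambda(\xi)=\operatorname{diag}\big(1/\langle a\rangle,\ I/\langle z\rangle,\ 1/\langle b\rangle\big)\succeq I/\langle\xi\rangle.$$
We first show that $\nabla^2g_\alpha\preceq C\Lambda$ wherever $\chi\ne1$.

The definitions give $|a|\le|\sigma|+|b|+1$ and $\langle z\rangle\le\rho+a+3/2$. Hence
$$\langle\xi\rangle\le|a|+\langle z\rangle+|b|\le3|b|+2|\sigma|+\rho+\tfrac72\le3|b|+5\langle w^\alpha\rangle.$$
If $\chi\ne1$, then $|b|\le\langle\xi\rangle/6$, and therefore
$$\langle w^\alpha\rangle\ge\langle\xi\rangle/10.\tag{19}$$

Let $J$ be the Jacobian of $w^\alpha$. The chain rule gives
$$\nabla^2g_\alpha=J^T\nabla^2\nu\,J+(1-\partial_\sigma\nu)\nabla^2\langle b\rangle+\partial_\rho\nu\,\phi'(\pi)\nabla^2\langle z\rangle+\partial_\rho\nu\,\phi''(\pi)\nabla\pi\nabla\pi^T.$$
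The two middle terms are at most $C\Lambda$, because $\|\nabla\nu\|\le1$. For the other two, we have $\|\nabla^2\nu(w)\|\le C/\langle w\rangle$ and $0\le\partial_\rho\nu(w)\le C\rho/\langle w\rangle$, while $\phi''(\pi)\ne0$ forces $\rho\le1/4$. Both terms thus have norm at most $C/\langle w^\alpha\rangle$. By (19), they are also at most $C\Lambda$.

Consequently, on the whole space,
$$\nabla^2\big((1-\chi)g\big)=(1-\chi)\nabla^2g-\nabla\chi\nabla g^T-\nabla g\nabla\chi^T-g\nabla^2\chi\preceq C_1\Lambda$$
for an absolute $C_1$, since the last three terms have norm at most $C/\langle\xi\rangle$. We use this $C_1$ in $H$. By (18),
$$H-g=C_1\big(\omega(a)+\omega(z)+\omega(b)\big)-(1-\chi)g$$
is convex. This proves (ii) and the convexity of $H$.

*Property (iii).* Changing the signs of $\xi_l,\dots,\xi_t$ leaves $a$, $\langle z\rangle$, $\langle b\rangle$ and all $|v_{l'}|$ with $l'\ne l$ unchanged. It therefore preserves the terms $\omega$, and it preserves $g_\alpha$ when $l\not\equiv\alpha\pmod2$. At a point fixed by this reflection, the derivatives of these functions in the reflected coordinates vanish. Such a point has $b=0$, so $\chi g$ vanishes in a neighborhood of it.

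*Property (iv).* Let $d=a-b$. The claim is trivial for $d\le2$, so assume $d>2$. Then $\sigma\le2+d\le2d$. Since $\sum_lv_l=d/\sqrt t$, we have $\sum_lv_l^2\ge d^2/t^2$. Hence $\|v^\alpha\|^2\ge d^2/(2t^2)$ for some $\alpha$. The middle expression in (17) is nonincreasing in $\sigma$, so
$$g_\alpha\ge\sqrt{4d^2+\frac{d^2}{2t^2}}-2d\ge\frac d{10t^2}.\qquad\Box$$
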